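# A Short Proof of the Polak–Wiest Rate of Convergence Theorem for the Variable-Metric-Pshenichnyi Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polak and Wiest bounded the convergence ratio of a variable metric version of the Pshenichnyi minimax algorithm, with exact line search. Their theorem concerns maxima of strongly convex functions with bounded Hessians, composed with linear maps of arbitrary rank, and it assumes strict complementary slackness. We give a short, self-contained proof, with the same hypotheses and the same constant. Each iteration is estimated in its own metric and with its own multiplier. As a result, neither the convergence of the iterates nor the rate of the fixed metric algorithm has to be established first. The argument also gives a bound for every positive value of the scaling parameter.

**Key Words.** Minimax, composite functions, variable metric, linear convergence, strict complementary slackness.

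## 1. Introduction

A variable metric algorithm measures its steps in a norm which it revises as the computation proceeds. When these norms converge, one expects the algorithm to be asymptotically as fast as if it had used the limiting norm throughout. To justify this, one can analyze the algorithm with the limiting norm and treat the actual iteration as a perturbation. Alternatively, one can bound the progress of each actual iteration and pass to the limit in the bound. We show that the second course gives a short analysis for the problem

$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{j\in\underline p}\,g^j(A_jx),\tag{1}$$

where $\underline p\triangleq\{1,\dots,p\}$, the functions $g^j(\cdot)$ are smooth, and the matrices $A_j$ may have any rank.

The Pshenichnyi algorithm (Ref. 1) obtains a search direction for (1) by linearizing the functions in the max and adding a quadratic term, scaled by a parameter $\gamma>0$. Han (Ref. 2) based this term on the Hessian of the Lagrangian. Polak and Wiest (Ref. 3) based it on the matrices $A_j$ and the latest multiplier estimate. Their main result, Theorem 4.3 of Ref. 3, assumes that the $g^j(\cdot)$ are strongly convex with bounded Hessians, that strict complementary slackness holds, and that $m<\gamma<M$, for the constants $m,M$ in (17) below. It asserts that, unless the algorithm reaches a minimizer and stays there, the function values converge with ratio at most $1-m/M$.

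The proof in Ref. 3, which is the only one we know, takes the first course. It uses a global convergence theorem from Ref. 4, a minimax theorem, and continuity properties of the search direction and multiplier maps to show that the iterates converge within an affine subspace. It then applies the rate theorem of Wiest and Polak (Ref. 5, Theorem 5.1) to the problem transformed by the limiting metric. Finally, it transfers this rate to nearby metrics. The transfer, in (37)–(38) of Ref. 3, requires an estimate which is uniform near a point where the denominator of the ratio vanishes.

In this paper, we replace these steps by two consequences of Taylor's formula and one subsequence argument. Only elementary analysis and linear algebra are taken for granted.

The individual tools are not new. Comparing both the decrease and the remaining error with the optimal value of the search direction problem is the method of Pironneau and Polak (Ref. 6), which was applied to minimax algorithms in Refs. 5, 7 and 8. For $p=1$, it reduces to the argument of Polyak (Ref. 9), which Karimi, Nutini and Schmidt (Ref. 10) apply to functions $g(Ax)$. For strongly convex components, a Euclidean form of our estimate (14) appears in Proposition 2 of Ref. 11, and estimates in the current metric are used for multiobjective problems in Ref. 12. The identification of active functions by multiplier estimates is also well known (see Ref. 13). Linear convergence of linearization methods can be derived from error bounds as well (Ref. 14), but with rates expressed in the error bound constants. Our contribution is an arrangement of these tools which reaches the constant of Ref. 3 directly.

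The algorithm is described in Section 2. In Section 3, we estimate a single iteration and show that the multipliers converge. The rate theorem is proved in Section 4.

## 2. Description of the Variable Metric Technique

Let $f^j(x)\triangleq g^j(A_jx)$ and $J(x)\triangleq\{j\in\underline p\mid f^j(x)=\psi(x)\}$. We denote the infimum of $\psi(\cdot)$ by $\hat\psi$ and its set of minimizers by $\hat G$. For $\mu$ in the unit simplex $\Sigma_p\subset\mathbb R^p$, let $\operatorname{supp}\mu\triangleq\{j\mid\mu^j>0\}$, and let $\phi_\mu(x)\triangleq\sum_{j}\mu^jf^j(x)$ be the Lagrangian. Note that $\phi_\mu(x)\le\psi(x)$, with equality exactly when $\operatorname{supp}\mu\subset J(x)$. We call $\mu\in\Sigma_p$ an *optimal multiplier at* $x$ if

$$\nabla\phi_\mu(x)=0,\qquad \operatorname{supp}\mu\subset J(x).\tag{2}$$

The metric is constructed from the matrix

$$R(\mu)\triangleq\sum_{j\in\underline p}\mu^jA_j^TA_j.\tag{3}$$

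Since $\langle z,R(\mu)z\rangle=\sum_j\mu^j\|A_jz\|^2$, the null space of $R(\mu)$ consists of the $z$ such that $A_jz=0$ for all $j\in\operatorname{supp}\mu$. Hence

$$V(\mu)\triangleq Range(R(\mu))=\sum_{j\in\operatorname{supp}\mu}Range(A_j^T)\tag{4}$$

depends only on $\operatorname{supp}\mu$. The function $\phi_\mu(\cdot)$ is unchanged by translations orthogonal to $V(\mu)$, and its gradients lie in $V(\mu)$.

Let $q:[0,\infty)\to(0,\infty)$ be continuous, and let

$$Q(\mu)\triangleq q(R(\mu))\tag{5}$$

be the matrix obtained by applying $q(\cdot)$ to the eigenvalues in a spectral decomposition of $R(\mu)$. The metric of Ref. 3 is given by $q(\lambda)=\max\{\lambda,\varepsilon\}$, with $\varepsilon>0$.

**Proposition 2.1:** *The function $Q(\cdot)$ is continuous, and there exist $0<c\le C$ such that $cI\le Q(\mu)\le CI$ for all $\mu\in\Sigma_p$. Every real power of $Q(\mu)$ maps $V(\mu)$ onto itself.*

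**Proof:** The eigenvalues of all the $R(\mu)$ lie in $[0,\max_j\|A_j\|^2]$. On this interval, $q(\cdot)$ lies between two positive constants and is a uniform limit of polynomials. Hence $Q(\cdot)$ satisfies the stated bounds and is a uniform limit of polynomials in $R(\cdot)$, so it is continuous. Finally, $V(\mu)$ is spanned by eigenvectors of $R(\mu)$, and these are eigenvectors of $Q(\mu)$ with positive eigenvalues. ∎

With $q(\lambda)=\max\{\lambda,\varepsilon\}$, the following is Algorithm 4.1 of Ref. 3. With $q\equiv1$, it is the unscaled Pshenichnyi algorithm.

**Algorithm 2.1:**

*Data:* $x_0\in\mathbb R^n$, $\mu_{-1}\in\Sigma_p$, $\gamma>0$, $i=0$.

*Step 1:* Put $Q_i=Q(\mu_{i-1})$ and select any

$$\mu_i\in\arg\max_{\mu\in\Sigma_p}\Big\{\phi_\mu(x_i)-\psi(x_i)-\frac1{2\gamma}\big\langle\nabla\phi_\mu(x_i),Q_i^{-1}\nabla\phi_\mu(x_i)\big\rangle\Big\}.\tag{6}$$

*Step 2:* Form the search direction

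$$h_i=-\gamma^{-1}Q_i^{-1}\nabla\phi_{\mu_i}(x_i).\tag{7}$$

*Step 3:* Let $x_{i+1}$ be any minimizer of $\psi(\cdot)$ on $\{x_i+\lambda h_i\mid\lambda\in\mathbb R\}$. Increase $i$ by one and return to Step 1. ∎

## 3. Convergence of the Multiplier Estimates

The following assumptions are those of Ref. 3.

**Hypothesis 3.1:**

*(i) Each $g^j(\cdot)$ is twice continuously differentiable.*

*(ii) For some $0<l\le L<\infty$, we have $lI\le\nabla^2g^j(z)\le LI$ for all $j\in\underline p$ and all $z$.*

*(iii) (Strict complementary slackness.) If $x\in\hat G$ and $\mu$ is an optimal multiplier at $x$, then $\operatorname{supp}\mu=J(x)$.* ∎

By (i), (ii) and Taylor's formula, each $g^j(\cdot)$ is bounded below and has bounded sublevel sets, and, for all $x,h\in\mathbb R^n$,

$$\frac l2\|A_jh\|^2\le f^j(x+h)-f^j(x)-\langle\nabla f^j(x),h\rangle\le\frac L2\|A_jh\|^2.\tag{8}$$

We first verify the uniqueness of the optimal multiplier, which is quoted without proof in Ref. 3.

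**Proposition 3.1:** *Let Hypothesis 3.1 hold, and let $\mu$ be an optimal multiplier at $x$. Then $x\in\hat G$, and $\mu$ is the unique optimal multiplier at every point of $\hat G$.*

**Proof:** By (2) and convexity, for every $y\in\mathbb R^n$,

$$\psi(x)=\phi_\mu(x)\le\phi_\mu(y)\le\psi(y).\tag{9}$$

Thus $x\in\hat G$. If $y\in\hat G$, both inequalities are equalities, so $y$ minimizes $\phi_\mu(\cdot)$ and $\operatorname{supp}\mu\subset J(y)$. Hence $\mu$ is an optimal multiplier at $y$.

Suppose that $\nu\ne\mu$ is another one. The vector $\nu-\mu$ has a negative component, so there is a largest $\tau$ for which $\mu+\tau(\nu-\mu)\ge0$. This vector is an optimal multiplier at $y$ which vanishes at an index in $\operatorname{supp}\mu\subset J(y)$, contrary to (iii). ∎

Now consider one iteration of Algorithm 2.1, and define

$$\|z\|_i^2\triangleq\gamma\langle z,Q_iz\rangle,\qquad \delta_i\triangleq\big[\psi(x_i)-\phi_{\mu_i}(x_i)\big]+\tfrac12\|h_i\|_i^2.\tag{10}$$

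Both terms of $\delta_i$ are nonnegative, and $-\delta_i$ is the maximum value in (6).

At $\mu_i$, the partial derivative with respect to $\mu^j$ of the function maximized in (6) is $f^j(x_i)+\langle\nabla f^j(x_i),h_i\rangle$. A maximizer on the simplex puts weight only on indices with the largest partial derivative, since otherwise a transfer of weight would increase the function. The largest partial derivative therefore equals the $\mu_i$-weighted mean of all of them. Computing this mean from (7), we obtain, for all $j\in\underline p$,

$$f^j(x_i)+\langle\nabla f^j(x_i),h_i\rangle\le\phi_{\mu_i}(x_i)-\|h_i\|_i^2,\quad\text{with equality if }j\in\operatorname{supp}\mu_i.\tag{11}$$

**Proposition 3.2:** *Let Hypothesis 3.1(i), (ii) hold, and let $s,t\in(0,1]$.*

*(a) If $tL\|A_jh_i\|^2\le\|h_i\|_i^2$ for all $j\in\underline p$, then*

$$\psi(x_i)-\psi(x_{i+1})\ge t\,\delta_i.\tag{12a}$$

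*(b) If $s\|z\|_i^2\le l\langle z,R(\mu_i)z\rangle$ for all $z\in V(\mu_i)$, then*

$$\delta_i\ge s\,[\psi(x_i)-\hat\psi].\tag{12b}$$

**Proof:** (a) By (8) and (11), for every $j$,

$$\begin{aligned}f^j(x_i+th_i)&\le(1-t)f^j(x_i)+t\big[f^j(x_i)+\langle\nabla f^j(x_i),h_i\rangle\big]+\tfrac t2\|h_i\|_i^2\\&\le(1-t)\psi(x_i)+t\big[\phi_{\mu_i}(x_i)-\tfrac12\|h_i\|_i^2\big]=\psi(x_i)-t\delta_i.\end{aligned}\tag{13}$$

Since $\psi(x_{i+1})\le\psi(x_i+th_i)$, this gives (12a).

(b) Given $x\in\mathbb R^n$, let $z$ be the orthogonal projection of $x-x_i$ onto $V(\mu_i)$. Averaging the lower bounds in (8) with the weights $\mu_i^j$, and using (7), we get

$$\begin{aligned}\psi(x)\ge\phi_{\mu_i}(x)=\phi_{\mu_i}(x_i+z)&\ge\phi_{\mu_i}(x_i)-\gamma\langle Q_ih_i,z\rangle+\tfrac s2\|z\|_i^2\\&\ge\phi_{\mu_i}(x_i)-\tfrac1{2s}\|h_i\|_i^2\\&\ge\psi(x_i)-\delta_i/s.\end{aligned}\tag{14}$$

The second line follows by completing the square, and the third from $s\le1$. Taking the infimum over $x$ gives (12b). ∎

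Part (a) already determines the limiting behavior of the multipliers.

**Theorem 3.1:** *Let Hypothesis 3.1 hold, and let $\{x_i\}$, $\{\mu_i\}$ be generated by Algorithm 2.1. Then $\hat G$ is nonempty, and its points share a unique optimal multiplier $\hat\mu$. Moreover,*

*(a) if $x_i\in\hat G$, then $x_{i+1}=x_i$;*

*(b) $\mu_i\to\hat\mu$, and $\operatorname{supp}\mu_i=\operatorname{supp}\hat\mu$ for all large $i$.*

**Proof:** Fix $t\in(0,1]$ such that $tL\max_j\|A_j\|^2\le\gamma c$. Then Proposition 3.2(a) applies at every iteration, and

$$\psi(x_i)-\psi(x_{i+1})\ge t\delta_i\ge\tfrac12t\gamma c\|h_i\|^2.\tag{15}$$

If $x_i\in\hat G$, this forces $h_i=0$, which proves (a). Since $\psi(\cdot)$ is bounded below, (15) also shows that $\delta_i\to0$ and $h_i\to0$. Hence $\nabla\phi_{\mu_i}(x_i)=-\gamma Q_ih_i\to0$.

The vectors $A_jx_i$ are bounded, because $g^j(A_jx_i)\le\psi(x_0)$. The range of the linear map $x\mapsto(A_1x,\dots,A_px)$ is closed. Therefore every subsequence has a further subsequence along which, for some $\bar x$, $\bar\mu$ and $J$,

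$$A_jx_i\to A_j\bar x\ \text{ for all }j,\qquad\mu_i\to\bar\mu,\qquad\operatorname{supp}\mu_i=J.$$

Along it, $f^j(x_i)\to f^j(\bar x)$ and $\nabla f^j(x_i)\to\nabla f^j(\bar x)$, since these quantities depend only on $A_jx_i$. In particular, $\nabla\phi_{\bar\mu}(\bar x)=0$. The right side of (11) is within $2\delta_i$ of $\psi(x_i)$, so the equality case of (11) gives $f^j(\bar x)=\psi(\bar x)$ for $j\in J$. Thus

$$\operatorname{supp}\bar\mu\subset J\subset J(\bar x),\tag{16}$$

and $\bar\mu$ is an optimal multiplier at $\bar x$. By Proposition 3.1, $\bar x\in\hat G$ and $\bar\mu$ is the unique optimal multiplier $\hat\mu$. By Hypothesis 3.1(iii), the two ends of (16) coincide, so $J=\operatorname{supp}\hat\mu$. Since the first subsequence was arbitrary, (b) follows. ∎

## 4. Rate of Convergence of the Variable-Metric-Pshenichnyi Algorithm

Let $V\triangleq V(\hat\mu)$. By (4) and Hypothesis 3.1(iii), $V$ is the sum of the ranges of the $A_j^T$ over the indices active on $\hat G$, the space denoted by $Range(\hat A^T)$ in Ref. 3. Let the columns of $Z$ be an orthonormal basis of $V$, let $S\triangleq Q(\hat\mu)^{-1/2}$, and define

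$$m\triangleq l\,\sigma^+[SR(\hat\mu)S],\qquad M\triangleq L\max_{j\in\underline p}\|Z^TSA_j^TA_jSZ\|,\tag{17}$$

where $\sigma^+[\cdot]$ is the smallest positive eigenvalue and the matrix norm is the spectral norm. Here, as in Ref. 3, the use of $\sigma^+$ presupposes that $R(\hat\mu)\ne0$.

**Theorem 4.1:** *Let Hypothesis 3.1 hold, with $R(\hat\mu)\neq0$, and let $\{x_i\}_{i=0}^\infty$ be generated by Algorithm 2.1 with any $\gamma>0$. Then either there exist $i_0\in\mathbb N$ and $\hat x\in\hat G$ such that $x_i=\hat x$ for all $i\ge i_0$, or*

$$\limsup_{i\to\infty}\frac{\psi(x_{i+1})-\hat\psi}{\psi(x_i)-\hat\psi}\le1-\frac{\min\{m,\gamma\}}{\max\{M,\gamma\}}.\tag{18a}$$

*In particular, when $m\le\gamma\le M$, the bound is*

$$1-\frac mM=1-\frac lL\,\frac{\sigma^+\big[\sum_{j\in\underline p}\hat\mu^jSA_j^TA_jS\big]}{\max_{j\in\underline p}\|Z^TSA_j^TA_jSZ\|}.\tag{18b}$$

**Proof:** By Theorem 3.1(a), we may assume that $\psi(x_i)>\hat\psi$ for all $i$. By Theorem 3.1(b) and (4), $V(\mu_{i-1})=V(\mu_i)=V$ for all large $i$, and we consider only such $i$. Then $\nabla\phi_{\mu_i}(x_i)\in V$, and $Q_i^{-1}$ maps $V$ onto itself by Proposition 2.1. Hence $h_i\in V$.

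Define

$$m_i\triangleq l\min_{z\in V\setminus\{0\}}\frac{\langle z,R(\mu_i)z\rangle}{\langle z,Q_iz\rangle},\qquad M_i\triangleq L\max_{j\in\underline p}\,\max_{z\in V\setminus\{0\}}\frac{\|A_jz\|^2}{\langle z,Q_iz\rangle}.\tag{19}$$

We have $0<m_i\le M_i$, since $R(\mu_i)$ is positive definite on its range and is a convex combination of the $A_j^TA_j$. Proposition 3.2 applies with $s=\min\{1,m_i/\gamma\}$ and $t=\min\{1,\gamma/M_i\}$. Combining (12a) and (12b),

$$\frac{\psi(x_{i+1})-\hat\psi}{\psi(x_i)-\hat\psi}\le1-st=1-\frac{\min\{m_i,\gamma\}}{\max\{M_i,\gamma\}}.\tag{20}$$

It remains to show that $m_i\to m$ and $M_i\to M$. Since $R(\mu_i)\to R(\hat\mu)$ and $Q_i\to Q(\hat\mu)=S^{-2}$, the quotients in (19) converge uniformly on the unit sphere of $V$, and so their extrema converge. Because $S$ maps $V$ onto itself, we may substitute $z=Sy$, with $y\in V\setminus\{0\}$, in the limiting quotients. They become

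$$\frac{\langle y,SR(\hat\mu)Sy\rangle}{\|y\|^2}\qquad\text{and}\qquad\frac{\|A_jSy\|^2}{\|y\|^2}.\tag{21}$$

The positive semidefinite matrix $SR(\hat\mu)S$ has range $V$, so the minimum of the first quotient is $\sigma^+[SR(\hat\mu)S]$. Writing $y=Zw$ shows that the maximum of the second is $\|Z^TSA_j^TA_jSZ\|$. Thus $m_i\to m$ and $M_i\to M$, and (18a) follows from (20). ∎

For $q(\lambda)=\max\{\lambda,\varepsilon\}$, condition (34a) of Ref. 3 reads $m<\gamma<M$, and (18b) is the constant $\rho(S(\hat\mu))$ of that paper. Hence Theorem 4.1 contains Theorem 4.3 of Ref. 3 in full. The choice $q\equiv1$ gives the fixed metric rate bound of Ref. 5, as stated in Theorem 3.2 of Ref. 3.

The convergence of the iterates, which is a prerequisite in Ref. 3, was not used above. It now follows from the rate.

**Corollary 4.1:** *Under the assumptions of Theorem 4.1, $\{x_i\}$ converges to a point of $\hat G$.*

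**Proof:** Let $\hat x\in\hat G$. By (2) and (8),

$$\psi(x_i)-\hat\psi\ge\phi_{\hat\mu}(x_i)-\phi_{\hat\mu}(\hat x)\ge\tfrac l2\big\langle x_i-\hat x,R(\hat\mu)(x_i-\hat x)\big\rangle.\tag{22}$$

The left side tends to zero by Theorem 4.1, so the projection of $x_i$ onto $V$ converges. The projection onto $V^\perp$ is eventually constant, since $h_i\in V$ for large $i$. Hence $\{x_i\}$ converges, and its limit has the value $\hat\psi$. ∎

## 5. Conclusion

We have proved the rate of convergence theorem of Polak and Wiest, under its original hypotheses, without appeal to any earlier convergence result. The simplification comes from the bound (20). It holds for every sufficiently late iteration of the actual algorithm, and it depends on that iteration only through the multipliers $\mu_{i-1}$ and $\mu_i$. It is therefore enough to find the limit of the multipliers and of their supports, and the inclusion (16) provides both. The bound is asymptotic, and we have not estimated how many iterations pass before the supports settle.

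## 6. References

1. PSHENICHNYI, B. N. and DANILIN, YU. M., *Numerical Methods in Extremal Problems*, Nauka, Moscow, 1975.

2. HAN, S. P., *Variable Metric Methods for Minimizing a Class of Nondifferentiable Functions*, Mathematical Programming, Vol. 20, pp. 1-13, 1981.

3. POLAK, E. and WIEST, E. J., *A Variable Metric Technique for the Solution of Affinely Parametrized Nondifferentiable Optimal Design Problems*, University of California, Berkeley, Memo No. UCB/ERL M88/42, 1988, revised 1989.

4. POLAK, E., *On the Mathematical Foundations of Nondifferentiable Optimization in Engineering Design*, SIAM Review, Vol. 29, No. 1, 1987.

5. WIEST, E. J. and POLAK, E., *On the Linear Convergence of the Pshenichnyi Method of Linearizations*, University of California, Berkeley, Memo No. UCB/ERL M89/55, 1989. (Its results are cited here as they are quoted in Ref. 3.)

6. PIRONNEAU, O. and POLAK, E., *On the Rate of Convergence of Certain Methods of Centers*, Mathematical Programming, Vol. 2, pp. 230-257, 1972.

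7. WIEST, E. J. and POLAK, E., *On the Rate of Convergence of Two Minimax Algorithms*, University of California, Berkeley, Memo No. UCB/ERL M89/111, 1989; Journal of Optimization Theory and Applications, Vol. 71, 1991.

8. POLAK, E., *Optimization: Algorithms and Consistent Approximations*, Springer, New York, 1997.

9. POLYAK, B. T., *Gradient Methods for the Minimisation of Functionals*, USSR Computational Mathematics and Mathematical Physics, Vol. 3, pp. 864-878, 1963.

10. KARIMI, H., NUTINI, J. and SCHMIDT, M., *Linear Convergence of Gradient and Proximal-Gradient Methods Under the Polyak-Łojasiewicz Condition*, arXiv:1608.04636, 2016.

11. ABBASOV, M. E., *Scalable Quasi-Newton Hypodifferential Descent for High-Dimensional Strongly Convex Minimax Optimization*, arXiv:2612.33702, 2026.

12. CHEN, J., TANG, L. and YANG, X., *Barzilai-Borwein Descent Methods for Multiobjective Optimization Problems with Variable Trade-off Metrics*, arXiv:2309.06929, 2023.

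13. LEWIS, A. S. and WRIGHT, S. J., *Identifying Activity*, arXiv:0901.2668, 2009.

14. DRUSVYATSKIY, D. and LEWIS, A. S., *Error Bounds, Quadratic Growth, and Linear Convergence of Proximal Methods*, arXiv:1602.06661, 2016.
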